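# A Proximal Continuation Method for Nonconvex Quadratic Programs: Subexponential Smoothed Complexity without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex quadratic programs (QPs) with $n$ variables and $m$ inequalities in the smoothed model of Spielman and Teng, where each entry of an arbitrary normalized instance receives Gaussian noise of standard deviation $\sigma$. We give a randomized algorithm that returns an exact strict local minimizer, a certificate of infeasibility, or a certificate of unboundedness. Its answer is always correct. With probability at least $1-\eta$ it stops after solving at most
$$\Big(\frac{m+n}{\sigma\eta}\Big)^{2^{O(\sqrt{\log n})}}$$
convex QPs. For polynomially bounded $m$, $1/\sigma$ and $1/\eta$, this number is $\exp(n^{o(1)})$. In the worst case, finding a local minimizer is NP-hard and finding a stationary point is CLS-complete. The result requires no feasibility, boundedness or constraint qualification, and it involves no Hoffman constant or other condition number. The algorithm takes warm-started proximal point steps along a random path of QPs that ends at the given one. If the feasible set is bounded, only the linear cost and the right-hand side need to be perturbed.

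## 1. Introduction

We are concerned with the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad Ax\le b,\tag{QP}$$
where $Q$ is symmetric and possibly indefinite, $A\in\mathbb R^{m\times n}$, and $m,n\ge1$.

Local solvers handle (QP) well in practice. The solver QPALM of Hermans, Themelis and Patrinos [11] rests on inexact proximal point iterations. Building on the error bound of Luo and Tseng [14], its authors prove $R$-linear convergence to a stationary point of any feasible, lower bounded QP, with no assumption on $A$. This leaves three questions open:

- The constants in the rate are not controlled. How much work does an accurate solution take?
- The limit may be a *dead point*, at which the second-order necessary conditions fail, as happens in the experiments of [11]. Can a true local minimizer be guaranteed?
- The unboundedness test is adapted from the convex case [3] and is not proved to trigger. Can unbounded problems be included in the guarantee?

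Worst-case theory offers little hope. An $\varepsilon$-approximate KKT point can be found in time polynomial in $1/\varepsilon$ [20], but it may be far from every exact one. Two questions of Pardalos and Vavasis [16] were answered by showing that finding a local minimizer over a polytope is NP-hard [1] and that finding an exact KKT point is CLS-complete [10].

Smoothed analysis [17] was introduced to close such gaps between theory and practice. For linear programs, perturbing the data makes the condition number polynomially bounded with high probability [8]. For local max-cut, a discrete quadratic problem, there are quasi-polynomial smoothed bounds [9], and polynomial ones on complete graphs [2]. Smooth problems with randomly perturbed objectives are treated in [6]. Perturbation does not always help, however: bimatrix games, which like (QP) lead to linear complementarity problems, remain hard [5].

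Almost every perturbation of (QP) has only nondegenerate local minimizers [18]. This gives no complexity bound, because there can be exponentially many minimizers and some can be exponentially ill conditioned (Remark 2.1). We know of no published subexponential bound for (QP) in the model of [17].

Here we obtain such a bound by steering the proximal point method toward a well-behaved minimizer. The linear cost follows a random walk that ends at $q$, and each step starts from the best point seen so far. This device is borrowed from perturbed-leader methods in online learning [12, 7], and its stabilizing effect is akin to the isolation of the best solution in [4]. Weighing a union bound against a codimension is also the basis of [9, 2].

The main obstacle is an arbitrary matrix $A$. To break near-dependencies among active constraints, the right-hand side must move as well. But tightening a constraint invalidates the warm starts, and the distance needed to repair them depends on a Hoffman constant. We therefore only relax constraints, by random amounts on a hierarchy of time scales, and we measure degeneracy without inverting any submatrix of $A$.

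### 1.1. Contributions

1. For arbitrary $Q$ and $A$ and a bounded feasible set, we show that perturbing $(q,b)$ suffices to compute an exact nondegenerate local minimizer in subexponential time (Theorem 4.2). Sparsity and any other structure of the matrices are preserved.
2. When all data are perturbed, we remove the feasibility and boundedness assumptions. The resulting algorithm ends with one of three exact certificates, within the bound stated in the abstract (Theorem 5.1).

The bounds are not polynomial, and the constants are not meant for implementation.

### 1.2. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, the closed unit ball $\mathbb B$, the all-ones vector $\mathbf 1$, and the coordinate vectors $\mathbf e_i$. We set $P(b)=\{x:Ax\le b\}$. For an index set $S$, the matrix $A_S$ consists of the rows of $A$ in $S$, with $\operatorname{range}A_\emptyset^\top=\{0\}$.

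We work in exact arithmetic and count convex QP solves, which take polynomial time on rational data [13]. Ties are broken by a fixed measurable rule.

### 1.3. Nondegenerate minimizers and spread distributions

A feasible point $x$ with active set $I$ is a *nondegenerate local minimizer* if

- $A_I$ has full row rank,
- $Qx+q+A_I^\top y=0$ for some $y>0$, and
- $Q$ is positive definite on $\ker A_I$.

These conditions can be checked by linear algebra, and they imply strict local minimality [15, Thm. 12.6].

A random vector $Z$ is *$\sigma$-spread* if, for every fixed $w$, the laws of $Z$ and $Z+w$ are within total variation distance $\|w\|/\sigma$. A Gaussian vector with covariance $\sigma^2\mathrm{Id}$ is $\sigma$-spread, whatever its mean.

### 1.4. Paper outline

Section 2 describes the continuation method and shows that its iterates move slowly. Section 3 deduces that the last iterate is nondegenerate. Section 4 converts it into an exact minimizer or a certificate of unboundedness. Section 5 assembles the full algorithm, and Section 6 concludes.

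## 2. Proximal continuation

We first show that perturbing the data is not enough by itself.

**Remark 2.1 (Slow proximal iterations survive perturbation).** Let $\gamma=2/3$ and $\lambda=11\gamma^k$, and consider
$$\operatorname*{minimize}_{(w,u)\in[-1,1]^{1+k}}\ \tfrac\lambda2w^2+w\sum_{i=1}^k\gamma^iu_i-2\|u\|^2 .$$
Change every bound and every linear coefficient by an arbitrary amount of size at most $0.1$, and let $g_0$ be the new linear coefficient of $w$.

Successively put $u_i$ at the bound whose sign is opposite to that of $g_{i-1}$, and set $g_i=g_{i-1}+\gamma^iu_i$. By induction, $|g_i|\le1.1\gamma^i$. For this $u$, the best value of $w$ is $w^\star=-g_k/\lambda\in[-0.1,0.1]$.

Start the proximal point method at $(0.8,u)$ with a stepsize $\Sigma$ that makes its subproblems strongly convex, so that $\Sigma<1/4$. The vector $u$ never changes, and each step divides $w-w^\star$ by $1+\lambda\Sigma$. At a stationary point, each $u_i$ is at a bound or has modulus below $0.21$. Hence the iterates stay at distance at least $1/3$ from every stationary point for $\lfloor2/\lambda\rfloor=\Omega(1.5^k)$ steps.

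### 2.1. Parameter selection and the method

Until the end of Section 4.1 we assume that $\|Q\|\le1$ and that the rows of $A$ have norm at most $1$. The method has one parameter, an integer $N\ge20(m+n)$. Define
$$J=\Big\lceil\sqrt{2\log_2(2n+1)}\Big\rceil,\qquad p_j=2^j(j+8)-6,\qquad\rho_j=N^{-p_j}\quad(0\le j\le J),$$
$$\delta=N^{-3}\rho_J,\qquad\alpha=N^4\delta,\qquad T=(N\delta)^{-2},\qquad h_j=(\rho_j/\delta)^2\quad(0\le j<J).$$
Then $J\le n+1$, the numbers $T$ and $h_j$ are integers, and $\sum_jh_j\le2h_0\le T$. Moreover,
$$N^6\rho_{j+1}/\rho_j^2=N^{-2^{j+1}}.\tag{2.1}$$

Let $\xi_t$ be standard Gaussian vectors in $\mathbb R^n$, let $U_{j,l}$ be uniform on $[0,1]^m$, and let $\tau$ be uniform on $\{T+1,\dots,2T\}$, all independent. For $0\le t\le3T$ put
$$W_t=\delta\sum_{l=1}^t\xi_l,\qquad V_t=\sum_{j=0}^{J-1}\rho_j^2\sum_{l=1}^{\lfloor t/h_j\rfloor}U_{j,l}.$$
Over $h_j$ consecutive steps, $W$ receives Gaussian noise of size $\rho_j$, and $V$ receives exactly one uniform increment of size $\rho_j^2$. The path $V$ is nondecreasing, and
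$$0\le V_t\le3JT\delta^2\,\mathbf 1\le N^{-1}\mathbf 1.\tag{2.2}$$

The data at time $t$ are $q_t=q_0+W_t$ and $b_t=b_0+V_t$, and the cost is $f_t(x)=\frac12x^\top Qx+q_t^\top x$.

Given $x_t\in P(b_t)$, let $I_t$ be its active set. Let $\lambda_t$ be the minimum of $d^\top Qd$ over unit vectors $d\in\ker A_{I_t}$, attained at $d_t$. If this kernel is trivial, set $\lambda_t=\infty$ and $d_t=0$.

> **Algorithm 1 (Proximal continuation).** Input: $(Q,q,A,b)$ and $N$.
>
> 1. Draw $W,V,\tau$. Set $q_0=q-W_\tau$ and $b_0=b-V_\tau$, so that $(q_\tau,b_\tau)=(q,b)$.
> 2. If $P(b_0)=\emptyset$, fail. Otherwise let $x_0$ be its point of least norm.
> 3. For $t=1,\dots,\tau$:
>    - Let $\hat x_t$ minimize $f_t$ among $x_0,\dots,x_{t-1}$ and those of the two points $x_{t-1}\pm\alpha d_{t-1}$ that lie in $P(b_{t-1})$.
>    - Set $x_t=\arg\min\{f_t(x)+\|x-\hat x_t\|^2:x\in P(b_t)\}$.
> 4. If $\lambda_\tau\le N^{-4}$, fail. Otherwise let $x^\star$ minimize $f_\tau$ on $x_\tau+\ker A_{I_\tau}$.
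> 5. Return $x^\star$ if it is a nondegenerate local minimizer of (QP), and fail otherwise.

The subproblems in step 3 are strongly convex. Step 4 is the usual polishing on a guessed active set, as in [19].

### 2.2. Stability of the iterates

Call $(q_0,b_0)$ a *valid start* if
$$\|q_0\|\le2,\qquad P(b_0)\ne\emptyset,\qquad P(b_0+N^{-1}\mathbf 1)\subseteq\mathbb B.$$
Through Lemma 4.1, we fix a deterministic valid start and regard the final data $(q_\tau,b_\tau)$ as random. Theorem 4.2 will reverse these roles.

For the analysis, step 3 is continued up to time $3T$. The resulting path is independent of $\tau$. We write $\mathcal F_t$ for the history of $(W,V)$ up to time $t$.

Optimality in step 3 shows that
$$v_t:=-\nabla f_t(x_t)-2(x_t-\hat x_t)\in\{A_{I_t}^\top y:y\ge0\}.\tag{2.3}$$
The stationarity residual is $r_t:=\|\nabla f_t(x_t)+v_t\|=2\|x_t-\hat x_t\|$.

We inspect the path at the times
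$$t_J=\tau,\qquad t_j=t_{j+1}-h_j\quad(0\le j<J).$$
Each $t_j$ is uniform on $T$ consecutive integers in $[1,2T]$.

**Lemma 2.2.** *With probability at least $1-3J/N$, all of the following hold:*

1. *$r_{t_j}\le\rho_J$ for $1\le j\le J$;*
2. *$\|x_{t_{j+1}}-x_{t_j}\|\le N^4\rho_j$ and $\|q_{t_{j+1}}-q_{t_j}\|\le N^4\rho_j$ for $1\le j<J$;*
3. *if both points $x_\tau\pm\alpha d_\tau$ lie in $P(b_\tau)$, then $\lambda_\tau>N^{-4}$.*

*Proof.* Since $b_t$ is nondecreasing, every candidate for $\hat x_t$ lies in $P(b_t)$. Hence the gain $G_t:=f_t(x_{t-1})-f_t(x_t)$ satisfies $G_t\ge r_t^2/4$.

Let $e_t=\mathbb Ef_t(x_t)$. As $\xi_t$ is centered and independent of $x_{t-1}$, we have $\mathbb EG_t=e_{t-1}-e_t$, so $e_t$ is nonincreasing. By (2.2) all iterates lie in $\mathbb B$, and $\mathbb E\|q_{3T}\|\le2+\sqrt{3n}/N\le3$. Therefore
$$\sum_{t=1}^{3T}\mathbb EG_t=e_0-e_{3T}\le6.\tag{2.4}$$
In particular, $\mathbb EG_{t_j}$ and $\mathbb EG_{\tau+1}$ are at most $6/T=6N^2\delta^2$.

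*Residuals.* Markov's inequality gives $\mathbb P(r_{t_j}>\rho_J)\le24N^2\delta^2/\rho_J^2=24N^{-4}$.

*Displacements.* Fix $h\ge1$ and $t\in[h,3T-h]$, and write $s=t-h$ and $u=t+h$. Both $x_s$ and $x_t$ are candidates for $\hat x_u$, so
$$2f_u(x_u)\le f_u(x_s)+f_u(x_t)-|f_u(x_s)-f_u(x_t)|.$$
The first two terms on the right have expectations $e_s$ and $e_t$. Given $\mathcal F_t$, the difference in the last term is Gaussian with standard deviation $\delta\sqrt h\,\|x_t-x_s\|$. The expected modulus of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Thus
$$\sqrt{2/\pi}\;\delta\sqrt h\;\mathbb E\|x_t-x_{t-h}\|\le e_s+e_t-2e_u\le2(e_{t-h}-e_{t+h}).$$
By (2.4), the right-hand sides sum over $t$ to at most $24h$. Taking $h=h_j$ and averaging over $t=t_{j+1}$ gives
$$\mathbb E\|x_{t_{j+1}}-x_{t_j}\|\le\frac{31\sqrt{h_j}}{\delta T}=31N^2\rho_j.$$
Also $\mathbb E\|q_{t_{j+1}}-q_{t_j}\|\le\sqrt n\,\rho_j$. The two inequalities in assertion 2 therefore fail with probabilities at most $31N^{-2}$ and $\sqrt n\,N^{-4}$.

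*Curvature.* Let $\mathcal C_t\in\mathcal F_t$ be the event that $\lambda_t\le N^{-4}$ and both $x_t\pm\alpha d_t$ lie in $P(b_t)$. On this event,
$$G_{t+1}\ge\alpha\,|\langle\nabla f_t(x_t)+\delta\xi_{t+1},d_t\rangle|-\tfrac12N^{-4}\alpha^2,$$
and so
$$\mathbb E[G_{t+1}\mid\mathcal F_t]\ge\big(\sqrt{2/\pi}-\tfrac12\big)N^4\delta^2\ge\tfrac14N^4\delta^2.$$
It follows that $\mathbb P(\mathcal C_\tau)\le24N^{-2}$.

We have excluded $3J-1$ events. Since $N\ge40$, each has probability at most $1/N$. ∎

## 3. Removal of degeneracy

For $\varepsilon>0$, let
$$S_t(\varepsilon)=\{i:(b_t-Ax_t)_i\le\varepsilon\}$$
be the set of nearly active constraints. Call $B\subseteq S_t(\varepsilon)$ an *$\varepsilon$-support at time $t$* if $\operatorname{dist}(v_t,\operatorname{range}A_B^\top)\le\varepsilon$. By (2.3), $I_t$ is always one. Define the *degeneracy*
$$D_t(\varepsilon)=\max\{|S_t(\varepsilon)\setminus B|:B\text{ is an $\varepsilon$-support at time }t\}.$$
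This number accounts at once for small slacks, small multipliers and dependent active rows.

We show that it drops rapidly along the times $t_1,\dots,t_J$. Small degeneracy at one time leaves few possible configurations for the next, and the noise that arrives in between rules out the most degenerate of them. We need an elementary small-ball estimate.

**Lemma 3.1.** *Let $Z\in\mathbb R^p$ have independent coordinates with densities at most $1/\beta$. Let $L$ be a subspace of codimension at least $k\ge1$. Then*
$$\mathbb P\big(\operatorname{dist}(Z,L)\le r\big)\le(2\sqrt p\,r/\beta)^k.$$

*Proof.* Choose $C\in\mathbb R^{k\times p}$ of rank $k$ with $L\subseteq\ker C$. Multiply it by the inverse of a $k\times k$ submatrix of largest absolute determinant. After permuting coordinates, $C=[\,\mathrm{Id}\ \ C'\,]$, and Cramer's rule gives $|C'_{il}|\le1$.

Hence $\operatorname{dist}(Z,L)\le r$ implies $\|CZ\|_\infty\le\sqrt p\,r$. Given the last $p-k$ coordinates, this confines each of the first $k$ to an interval of length $2\sqrt p\,r$. ∎

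From now on let $\varepsilon_j=N^5\rho_j$.

**Proposition 3.2.** *With probability at least $1-4J/N$, the assertions of Lemma 2.2 hold and $D_\tau(\varepsilon_J)=0$.*

*Proof.* Define $k_0=2n+1$ and $k_{j+1}=\lfloor k_j/2^{j+1}\rfloor$. Then $k_1=n$. Also $k_J=0$, because $2^{J(J+1)/2}>2n+1$. We prove that
$$D_{t_j}(\varepsilon_j)\le k_j\qquad(1\le j\le J).\tag{3.1}$$

*Step 1: the candidate configurations.* For index sets $B\subseteq S$, consider the subspace of data
$$L(B,S)=\{(q',b'):\ \exists\,x,y\ \text{ with }\ q'=-Qx-A_B^\top y,\ \ b'_S=A_Sx\}.$$
It is parametrized by $x$, $y$ and the entries of $b'$ outside $S$. Its codimension in $\mathbb R^{n+m}$ is therefore at least $|S\setminus B|$.

For $0\le j<J$, let $\mathcal P_j$ be the family of pairs $B\subseteq S$ with $|S\setminus B|=k_{j+1}+1$ that satisfy

- $|S|\le k_0$, if $j=0$;
- $S\subseteq S_{t_j}(\varepsilon_j)$ and $|S_{t_j}(\varepsilon_j)\setminus B|\le k_j$, if $j\ge1$.

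In either case, a pair is specified by at most $k_j$ indices, each carrying one of two labels. Hence $|\mathcal P_j|\le(2m+1)^{k_j}\le N^{k_j}$.

*Step 2: the data avoid all candidates.* Let $\mathcal B_j$ be the event that
$$\operatorname{dist}\big((q_{t_{j+1}},b_{t_{j+1}}),\,L(B,S)\big)\le\sqrt{m+4}\;\varepsilon_{j+1}\tag{3.2}$$
for some $(B,S)\in\mathcal P_j$.

Condition on $\tau$ and $\mathcal F_{t_j}$. This fixes $\mathcal P_j$, and the coordinates of $(q_{t_{j+1}},b_{t_{j+1}})$ are then independent. Those of $q_{t_{j+1}}$ are Gaussian with standard deviation $\rho_j$. Each coordinate of $b_{t_{j+1}}$ contains an independent summand that is uniform on $[0,\rho_j^2]$. All densities are thus at most $\rho_j^{-2}$.

Since $2\sqrt{(m+n)(m+4)}\le N$, Lemma 3.1 and (2.1) give
$$\mathbb P(\mathcal B_j)\le N^{k_j}\big(N^6\rho_{j+1}/\rho_j^2\big)^{k_{j+1}+1}=N^{k_j-2^{j+1}(k_{j+1}+1)}\le N^{-1}.$$
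So with probability at least $1-4J/N$, the assertions of Lemma 2.2 hold and no $\mathcal B_j$ occurs. We work on this event.

*Step 3: induction.* Suppose that (3.1) first fails at index $j+1$, where $0\le j<J$, and put $t=t_{j+1}$. Then some $\varepsilon_{j+1}$-support $B$ at time $t$ omits more than $k_{j+1}$ elements of $S_t(\varepsilon_{j+1})$. Removing dependent rows preserves this property, so we may assume $|B|\le n$. Choose $S$ with
$$B\subseteq S\subseteq S_t(\varepsilon_{j+1}),\qquad|S\setminus B|=k_{j+1}+1.$$
For a suitable $y$ we have
$$\|q_t+Qx_t+A_B^\top y\|\le r_t+\varepsilon_{j+1}\le2\varepsilon_{j+1},\qquad\|(b_t)_S-A_Sx_t\|\le\sqrt m\,\varepsilon_{j+1}.$$
Thus $(B,S)$ satisfies (3.2). To reach a contradiction, it remains to show that $(B,S)\in\mathcal P_j$.

If $j=0$, this holds because $|S|\le n+k_1+1=k_0$.

If $j\ge1$, put $s=t_j$. By Lemma 2.2 and (2.3), both $\|x_t-x_s\|$ and $\|v_t-v_s\|$ are at most
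$$2N^4\rho_j+2\rho_J\le\varepsilon_j-\varepsilon_{j+1}.$$
As $b_s\le b_t$ and the rows of $A$ have norm at most $1$, we obtain $S_t(\varepsilon_{j+1})\subseteq S_s(\varepsilon_j)$. Moreover, $B$ is an $\varepsilon_j$-support at time $s$. Now (3.1) at index $j$ gives $|S_s(\varepsilon_j)\setminus B|\le k_j$, so $(B,S)\in\mathcal P_j$. ∎

## 4. Termination

### 4.1. Local minimality

**Lemma 4.1.** *On the event of Proposition 3.2, steps 4 and 5 of Algorithm 1 return a nondegenerate local minimizer for the data $(q_\tau,b_\tau)$.*

*Proof.* Write $I=I_\tau$ and $\varepsilon=\varepsilon_J$. Since $D_\tau(\varepsilon)=0$, the only $\varepsilon$-support is $S_\tau(\varepsilon)$. Hence $I=S_\tau(\varepsilon)$, so all inactive constraints have slack greater than $\varepsilon$. The rows of $A_I$ are independent, because otherwise a proper subset of $I$ would be a support.

As $\alpha<\varepsilon$ and $A_Id_\tau=0$, both points $x_\tau\pm\alpha d_\tau$ are feasible. Lemma 2.2 then gives $\lambda_\tau>N^{-4}$.

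By (2.3), the projection of $\nabla f_\tau(x_\tau)$ onto $\ker A_I$ has norm at most $r_\tau\le\rho_J$. Therefore
$$\|x^\star-x_\tau\|\le N^4\rho_J=\varepsilon/N,$$
and $x^\star$ is feasible with active set exactly $I$.

Write $v_\tau=A_I^\top y$ with $y\ge0$, and $-\nabla f_\tau(x^\star)=A_I^\top y^\star$. Then
$$\|A_I^\top(y^\star-y)\|\le\|x^\star-x_\tau\|+r_\tau<\varepsilon.$$
If $y_i^\star\le0$ for some $i\in I$, then some point of the segment $[y,y^\star]$ has $i$-th coordinate zero. This makes $I\setminus\{i\}$ an $\varepsilon$-support, which is impossible. Thus $y^\star>0$. ∎

We now return to the situation in which the end of the path is prescribed.

**Theorem 4.2 (Bounded feasible sets).** *Let $Q$ be any symmetric matrix with $\|Q\|\le1$, and let $A$ be any matrix with rows of norm at most $1$. Let $(q,b)$ be $\sigma$-spread with $0<\sigma\le1$, and let $N\ge20(m+n)$ be an integer. Then Algorithm 1 takes at most $2T=2N^{2^{J+1}(J+8)-8}$ proximal steps, and*
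$$\mathbb P\big(\|q\|\le1,\ \ \emptyset\ne P(b)\subseteq\mathbb B,\ \ \text{and Algorithm 1 fails}\big)\le\frac{10(m+n)}{\sigma N}.$$

*Proof.* Let $\omega=(W,V,\tau)$, which is independent of $(q,b)$, and put $\theta=(\sqrt{2n}+\sqrt m)/(\sigma N)$. By (2.2) and $\tau\le2T$, we have $\mathbb E\|(W_\tau,V_\tau)\|\le\sigma\theta$. Conditioning on $\omega$ shows that the laws of $(q_0,b_0,\omega)$ and $(q,b,\omega)$ are within total variation distance $\theta$.

Steps 2–5 depend only on $(q_0,b_0,\omega)$. For a start independent of $\omega$, Proposition 3.2 and Lemma 4.1 bound the probability of a valid start followed by failure by $4J/N$. In the actual algorithm, this probability is therefore at most $4J/N+\theta$.

If $\|q\|\le1$ and $\emptyset\ne P(b)\subseteq\mathbb B$, but the start is not valid, then one of the following occurs:

- $\|W_\tau\|>1$. This has probability at most $\theta$ by Markov's inequality.
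- $P(b)\ne\emptyset=P(b_0)$. Since $P(b_0)\subseteq P(b)$, this has probability $\mathbb P(P(b)\ne\emptyset)-\mathbb P(P(b_0)\ne\emptyset)\le\theta$.
- $P(b)\subseteq\mathbb B$ but $P(b+N^{-1}\mathbf 1)\not\subseteq\mathbb B$. This is again a difference of nested events, and has probability at most $\sqrt m/(\sigma N)\le\theta$.

The total is at most $4J/N+4\theta\le10(m+n)/(\sigma N)$. ∎

Since $A$ is arbitrary, the theorem covers the two-sided constraints $\ell\le Ax\le u$ of [11] when both bounds are perturbed.

**Remark 4.3 (Local rate).** Let $x^\star$ be returned by Algorithm 1, with active set $I$, and let the columns of $Z$ be an orthonormal basis of $\ker A_I$. By nondegeneracy, a proximal step from any $x$ near $x^\star$ has active set $I$. It maps $x-x^\star$ to
$$Z\big(\mathrm{Id}+\tfrac12Z^\top QZ\big)^{-1}Z^\top(x-x^\star).$$
The local linear rate is thus at most $(1+N^{-4}/2)^{-1}$. It is polynomially separated from $1$, unlike the rate in Remark 2.1.

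### 4.2. Unboundedness detection

We now drop all assumptions on the feasible set and perturb all data.

**Smoothed model.** Collect the entries of $q$, $A$, $b$ and of the upper triangle of $Q$ in a vector $z$. We assume that $z=\bar z+\sigma g$, where $\|\bar z\|_\infty\le1$, $0<\sigma\le1$, and $g$ is standard Gaussian. The algorithm knows neither $\bar z$ nor $\sigma$.

The plan is to truncate (QP) to a large box. A minimizer on the boundary of the box gives an approximate direction of unboundedness. If it was computed for slightly shifted data, it gives an exact one for the true data. The next lemma lets us pass to shifted data.

**Lemma 4.4.** *Let $Z$ be $\sigma$-spread and independent of $\omega$. For any measurable set $\mathcal E$, vector $w$ and integer $M\ge1$,*
$$\mathbb P\big((Z,\omega)\in\mathcal E\ \text{ and }\ (Z+lw,\omega)\notin\mathcal E\text{ for }l=1,\dots,M\big)\le\frac1M+\frac{M\|w\|}{\sigma}.$$

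*Proof.* For $0\le k\le M$, let $F_k$ be the event in the statement with $Z+kw$ in place of $Z$. These $M+1$ events are disjoint, and each has probability at least $\mathbb P(F_0)-M\|w\|/\sigma$. ∎

Write $\nu=m+n$. Fix an integer $M\ge20\nu$ and put $R=M^8$. For $1\le i\le n$ and $s\in\{-1,1\}$, draw independent $\zeta_{i,s}$ uniformly from $[1,2]$. The *truncated problem* is (QP) with the $2n$ additional constraints
$$s\,x_i\le R\,\zeta_{i,s}.\tag{4.1}$$

A *run on $z$* is the following procedure.

1. Substitute $x=2nR\,x'$ in the truncated problem.
2. Divide the cost by $4n^3MR^2$, the original constraints by $2n^2MR$, and the constraints (4.1) by $2nR$. The original data become $(Q,A)/(nM)$ and $(q,b)/(2n^2MR)$, and (4.1) becomes $s\,x_i'\le\zeta_{i,s}/(2n)$.
3. Fail if the scaled matrices violate the normalization of Section 2.1. Otherwise apply Algorithm 1 with $N=M^{12}$ and scale the output back.

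All runs with the same $M$ use the same $\zeta$ and the same $(W,V,\tau)$.

Finally, let $w_{i,s}$ be the shift of the data that replaces
$$Q\ \text{ by }\ Q+M^{-2}\,\mathrm{Id},\qquad A\ \text{ by }\ A+M^{-2}s\,\mathbf 1\mathbf e_i^\top.$$
Its norm is $\sqrt\nu\,M^{-2}$.

**Proposition 4.5.** *In the smoothed model, with probability at least $1-7\nu^2/(\sigma M)$ one of the following holds:*

1. *(QP) is infeasible;*
2. *the run on $z$ returns a nondegenerate local minimizer of (QP);*
3. *for some $i$, $s$ and $1\le l\le M$, the run on $z+lw_{i,s}$ returns a vector $d$ with $Ad<0$ and $d^\top Qd<0$.*

*Proof.* The vector $z$ has at most $\nu^2$ entries, so
$$\mathbb P(\|z\|_\infty>M)\le(1+\nu)/M\le\nu^2/M.$$
We discard this event, and bound the remaining ways in which the conclusion can fail for a feasible problem.

*Step 1: a feasible point of moderate size.* Call a point *short* if $\|x\|_\infty\le M^3$. Let $\mathcal D_{i,s}$ be the set of data with $\|b\|_\infty\le M$ that have no short feasible point, but have a feasible $x$ with $s\,x_i=\|x\|_\infty$.

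For such data put $c=M^3/\|x\|_\infty<1$. For every $l\ge1$,
$$\big(A-lM^{-2}s\,\mathbf 1\mathbf e_i^\top\big)(cx)\le cb-M\mathbf 1\le b.$$
The data shifted in this way have the short feasible point $cx$, so they lie outside $\mathcal D_{i,s}$. Lemma 4.4 gives
$$\mathbb P(z\in\mathcal D_{i,s})\le(1+\sqrt\nu)/(\sigma M).$$
Outside these $2n$ events, a feasible problem has a short feasible point, and this point satisfies (4.1).

*Step 2: the run on $z$ succeeds.* The scaled truncated problem then meets the normalization of Theorem 4.2, and its feasible set is a nonempty subset of $\mathbb B$.

Given $(Q,A)$, its linear cost and right-hand side consist of independent Gaussians of standard deviation $\sigma/(2n^2MR)$ and $2n$ independent uniform variables on intervals of length $1/(2n)$. A shift $w$ changes their joint law, in total variation, by at most
$$\big(2n^2MR/\sigma+(2n)^{3/2}\big)\|w\|\le3n^2M^9\|w\|/\sigma.$$
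By Theorem 4.2, failure at this stage has probability at most
$$\frac{30(m+3n)n^2}{\sigma M^3}\le\frac{\nu^2}{\sigma M}.$$
If no constraint (4.1) is active at the returned point, alternative 2 holds.

*Step 3: an active box constraint.* Let $\mathcal E_{i,s}$ be the set of data and random draws for which there is a short feasible point and the run returns a point at which the constraint $(i,s)$ of (4.1) is active.

Apply Lemma 4.4 to each $\mathcal E_{i,s}$ with the shift $w_{i,s}$. This excludes $2n$ further events of probability at most $(1+\sqrt\nu)/(\sigma M)$ each. Outside them, if $\mathcal E_{i,s}$ holds for $z$, then it also holds for $z+lw_{i,s}$ with some $1\le l\le M$.

Let $\tilde Q$ and $\tilde A$ be the matrices of that shifted problem, $x^\circ$ its short feasible point, and $d$ the point returned by its run. Since $s\,d_i\ge R$,
$$Ad=\tilde Ad-lM^{-2}s\,d_i\mathbf 1\le(M-M^6)\mathbf 1<0.$$
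Stationarity of $d$ for the shifted truncated problem gives $\langle\tilde Qd+q,\,x^\circ-d\rangle\ge0$. We have $\|\tilde Q\|\le2nM$, $\|q\|\le\sqrt n\,M$ and $\|x^\circ\|\le\sqrt n\,M^3\le R\le\|d\|$. Hence
$$d^\top\tilde Qd\le\|\tilde Q\|\,\|x^\circ\|\,\|d\|+2\|q\|\,\|d\|\le4n^{3/2}M^4\|d\|<M^{-2}\|d\|^2.$$
It follows that $d^\top Qd=d^\top\tilde Qd-lM^{-2}\|d\|^2<0$, which is alternative 3.

The excluded probabilities sum to at most
$$\frac{2\nu^2+4n(1+\sqrt\nu)}{\sigma M}\le\frac{7\nu^2}{\sigma M}.\qquad∎$$

## 5. The full algorithm

> **Algorithm 2.** Input: the data $z$ of (QP).
>
> 1. Test feasibility by linear programming. If (QP) is infeasible, return $y\ge0$ with $A^\top y=0$ and $b^\top y<0$.
> 2. For $M=20\nu,\ 40\nu,\ 80\nu,\dots$, with fresh random draws for each $M$:
>    - Perform the run on $z$. If it gives a point at which no constraint (4.1) is active, return that point.
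>    - Perform the runs on $z+lw_{i,s}$ for all $i$, $s$ and $1\le l\le M$. If one gives a vector $d$ with $Ad<0$ and $d^\top Qd<0$, return $d$.

**Theorem 5.1 (Smoothed complexity of nonconvex QP).** *Every output of Algorithm 2 is a certificate of infeasibility, an exact nondegenerate local minimizer, or a certificate that (QP) is unbounded below.*

*In the smoothed model, for every $\bar z$ with $\|\bar z\|_\infty\le1$ and every $\eta\in(0,1)$, the algorithm stops with probability at least $1-\eta$ after at most*
$$\left(\frac{14(m+n)^2}{\sigma\eta}\right)^{E}$$
*convex QP solves, where*
$$E=24\cdot2^J(J+8),\qquad J=\Big\lceil\sqrt{2\log_2(2n+1)}\Big\rceil.$$
*In particular, it stops almost surely.*

*Proof.* The vector $y$ in step 1 is a Farkas certificate. A nondegenerate local minimizer of the truncated problem at which (4.1) is inactive is also one of (QP). If $Ad<0$ and $d^\top Qd<0$, then $td$ is feasible for all large $t$ and its cost tends to $-\infty$. This proves correctness.

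Let $M$ be the first value in step 2 with $M\ge7\nu^2/(\sigma\eta)$. Then $M\le14\nu^2/(\sigma\eta)$. By Proposition 4.5, with probability at least $1-\eta$ the algorithm stops in this round at the latest.

The round consists of at most $2nM+1$ runs. Each run solves at most $2T+2$ convex QPs, where $T=M^{E-96}$. The round thus needs at most $M^E/4$ solves. Summing over the doubling sequence and adding step 1 gives at most $M^E$. ∎

Besides a convex QP, each proximal step requires one symmetric eigenvalue computation and the evaluation of the cost at the stored points. The number of further arithmetic operations is at most the square of the above bound times a polynomial in $m+n$.

Since $E=2^{O(\sqrt{\log n})}=n^{o(1)}$, the total work is $\exp(n^{o(1)})$ whenever $m$, $1/\sigma$ and $1/\eta$ are at most quasi-polynomial in $n$. Even for noise as small as $\sigma=\exp(-n^c)$ with $0<c<1$, it is $\exp(n^{c+o(1)})$.

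## 6. Conclusion

Proximal point steps, warm started along a suitable random path, solve an arbitrary slightly perturbed QP locally and exactly in subexponential time. The output is never a dead point. Infeasible and unbounded problems are covered by the same theorem, and no property of the constraint matrix enters the bound.

We have not determined whether the smoothed complexity is polynomial. The proof loses in two places. Degeneracy is removed in several rounds rather than in one. In addition, a window in which the iterates move by about $\rho$ carries noise of size only $\rho^2$ in the right-hand side, so the scale must be squared from each round to the next.
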